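# When does modelling the dispersion pay? Robust estimation in double generalized linear models with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A double generalized linear model specifies only a conditional mean and variance. We ask when the dispersion model improves estimation of the mean parameters, uniformly over the error laws with these two moments. Suppose that the mean is linear, that its covariates are sub-Gaussian and independent of each other and of the dispersion covariates, and that the dispersion is bounded above and below. Let $\ell=p$ for $p=o(n)$ mean parameters, or $\ell=2s\log(p/s)$ for an $s$-sparse mean with $s\log^2p=o(n)$, where the number of non-zero parameters diverges. Let $\kappa\to\infty$, possibly infinite, bound the kurtosis. We show, to any prescribed accuracy in the leading constant, that every attainable risk is matched by a random list of $e^{C(\ell+n/\kappa)}$ fixed weight functions. Conversely, a robust estimator matches any list of $e^{c(\ell+n/\kappa)}$ weight functions. In standard models with $q$ dispersion parameters and no kurtosis bound, the outcome therefore depends on $q/p$ and not on $n$. The known-dispersion risk is attained when $q\le cp$, whereas ignoring the dispersion is minimax when $q/p\to\infty$. The positive result for $q\le cp$ extends, under regularity conditions, to nonlinear links and dependent covariates.

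**KEYWORDS** Double generalized linear models; diverging number of parameters; heavy tails; minimax risk; sparsity; weighted least squares

## 1. Introduction

Double generalized linear models (DGLMs) let both the mean and the dispersion of a response depend on covariates [1]. One of their main purposes is efficiency, since a fitted dispersion supplies weights for estimating the mean. Xu et al. [2] studied variable selection in DGLMs with a diverging number of parameters. Nguelifack and Kemajou-Brown [3] sought a robust version based on ranks. They worked with $p$ mean and $q$ dispersion parameters under the condition $(p+q)^5/n\to0$, and left the ultra-high-dimensional case open. Their model prescribes two conditional moments and no distribution. This raises a basic question. If an estimator must work for every error law that the model allows, how much of the gain from weighting can it keep?

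For a fixed, sufficiently regular error law, estimated weights are asymptotically as good as the true ones [4,5], and their cost appears at second order [6]. Sharpnack and Kolar [7] obtained oracle properties in high dimensions for Gaussian errors. Robins and Ritov [8] stressed that pointwise efficiency can be misleading when a nuisance function is too complex to be learned uniformly. Several authors choose weights by minimizing an estimated sandwich variance [9–11], an idea that we borrow.

Uniform guarantees under a variance assumption alone were sharpened by Catoni [12]. Lee and Valiant [13] attained the Gaussian constant for a high-dimensional mean, and Gupta et al. [14] exploited the fact that a bounded score gains accuracy on heavy-tailed laws. Optimal rates are known for heavy-tailed regression [15–17], and regression with unmodelled variances is studied in [18]. Rates do not answer our question, because with bounded dispersion weighting changes only the leading constant. To our knowledge, that constant has not been determined for an unknown dispersion function under two moments.

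We determine it for a linear mean, dense or sparse, with independent sub-Gaussian covariates and bounded dispersion. Theorem 3.1 applies to every totally bounded dispersion model, parametric or not. It says that the data are worth about $\ell+n/\kappa$ nats of advice on the weights, where $\ell$ is the effective number of *mean* parameters and $\kappa\to\infty$ bounds the kurtosis. Without a kurtosis bound, more observations do not raise the attainable relative efficiency, but more mean parameters do. Theorem 3.3 shows, for regular links, that up to a constant multiple of $p$ dispersion parameters cost nothing at first order. This holds although those parameters cannot be estimated uniformly.

Section 2 presents the model and the robust score, and Section 3 states the main results. Section 4 describes the estimators. Section 5 treats three dispersion models and variable selection, and Section 6 discusses the limits of the results. Proofs are in the Appendix.

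## 2. Robust estimator and attainable risk

### 2.1. Model and notation

We observe $n$ independent copies of $(y,\mathbf x,\mathbf z)$, with $\mathbf x\in\mathbb R^p$, such that
$$
E(y\mid \mathbf x,\mathbf z)=\mu=g^{-1}(\mathbf x^{\mathrm T}\theta),\qquad \operatorname{Var}(y\mid \mathbf x,\mathbf z)=\phi(\mathbf z)V(\mu).\tag{1}
$$
The link $g$, the variance function $V$ and the law of the covariates are given. The dispersion function $\phi$ belongs to a class $\Phi_n$. In a DGLM, $\phi=\phi_\beta=h^{-1}(\mathbf z^{\mathrm T}\beta)$ with $\beta\in\mathcal B\subset\mathbb R^q$. The conditional law of $y$ is arbitrary, subject to (1) and
$$
E\{(y-\mu)^4\mid \mathbf x,\mathbf z\}\le\kappa\operatorname{Var}(y\mid \mathbf x,\mathbf z)^2 .\tag{2}
$$
Here $\kappa=\kappa_n\in[3,\infty]$, and $\kappa=\infty$ gives the two-moment model of [3].

Fix $K\ge2$, and let $\mathcal F$ be the set of measurable functions of $\mathbf z$ with values in $[1/K,K]$. For functions of $\mathbf z$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. We call $\mathbf x$ $K$-sub-Gaussian if $E\exp\{(\mathbf x^{\mathrm T}v)^2/K^2\}\le2$ for all unit vectors $v$.

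For a weight function $w\in\mathcal F$, put
$$
S(w,\phi)=\frac{E(w^2\phi)}{(Ew)^2},\qquad A(\phi)=E\phi,\qquad H(\phi)=\frac1{E(1/\phi)} .
$$
In a linear model, $S$ is the sandwich variance of least squares with weights $w$. The arithmetic mean $A$ corresponds to equal weights, and the harmonic mean $H$ to the oracle weights $1/\phi$. Expanding the square gives
$$
S(w,\phi)-H(\phi)=E\Big[\phi\Big\{\frac w{Ew}-\frac{H(\phi)}\phi\Big\}^2\Big].\tag{3}
$$

### 2.2. Robust estimation

We use the bounded score
$$
\psi(r)=\frac r{\sqrt{1+\lambda r^2}},\qquad \lambda=\lambda_n\to0 .
$$
Starting from a pilot estimator, we choose weights that make the sandwich variance of the transformed residuals small. We then take one weighted scoring step.

**Remark 2.1:** The Wilcoxon score used in [3] is not suited to model (1), which allows the skewness to vary with the covariates. Let $x=\pm1$ and $y=x\theta+x(W-1)$, with $W$ standard exponential. The Wilcoxon slope converges to $\theta+\operatorname{median}(W+W'-2)/2\approx\theta-0.16$, where $W'$ is an independent copy of $W$. We therefore use a score that approaches the identity. No theorem of [3] is used below.

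### 2.3. Some useful inequalities

Let $\Delta(r)=r^2-\psi(r)^2=\lambda r^4/(1+\lambda r^2)$. Since $|r-\psi(r)|\le\lambda|r|^3/(1+\lambda r^2)$, we have
$$
\psi(r)^4\le\Delta(r)/\lambda,\qquad \{r-\psi(r)\}^2\le\lambda r^2\Delta(r).\tag{4}
$$
By the Cauchy–Schwarz inequality, any random variables $f$ and $r$ satisfy
$$
\big|E[f\{\psi(r)-r\}]\big|^2\le\lambda\,E\Delta(r)\,E(f^2r^2).\tag{5}
$$
Thus $E\Delta(r)$, the variance that the score removes, also bounds its bias and the noise in the sandwich criterion. Theorem 3.3 rests on the first effect outweighing the other two.

## 3. Attainable risk and asymptotic efficiency

Our first result uses three assumptions.

- **(A1)** The link $g$ is the identity and $V\equiv1$. The vector $\mathbf x$ is $K$-sub-Gaussian, has independent coordinates with mean 0 and variance 1, and is independent of $\mathbf z$. The class $\Phi_n\subset\mathcal F$ is totally bounded in $L^2$.
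- **(A2)** One of the following holds.
  - *Dense case:* $\theta\in\mathbb R^p$, $p\to\infty$ and $p/n\to0$. Put $\ell=p$.
  - *Sparse case:* $\theta$ has at most $s$ non-zero entries, $s$ is known, $s\to\infty$, $p/s\to\infty$ and $s\log^2p/n\to0$. Put $\ell=2s\log(p/s)$.
- **(A3)** $\kappa_n\to\infty$, where $\kappa_n=\infty$ is allowed.

The normalization $\ell/n$ is the familiar minimax squared error for standard Gaussian errors [19,20]. Write
$$
k=\ell+n/\kappa .
$$

A sequence of functions $\rho_n:\Phi_n\to[0,\infty)$ is **attainable** if some estimators $\widehat\theta$, possibly randomized, satisfy
$$
\sup\Pr\{n\|\widehat\theta-\theta\|^2>\rho_n(\phi)\,\ell\}\to0 .
$$
The supremum runs over all admissible $\theta$, all $\phi\in\Phi_n$ and all conditional laws obeying (1) and (2).

The **list complexity** $\mathcal L(\rho_n)$ is the infimum of the numbers $b$ for which some finitely supported probability $\nu$ on $\mathcal F$ satisfies
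$$
\nu\{w:S(w,\phi)\le\rho_n(\phi)\}\ge e^{-b}\qquad\text{for every }\phi\in\Phi_n .\tag{6}
$$
It is infinite if there is no such $\nu$. Informally, it is the logarithm of the length of a random list of weights that is likely to contain a good one, whatever $\phi$ is. It involves neither the responses nor the sample size.

**Theorem 3.1:** *Assume (A1)–(A3). For every $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$ and $K$, with the following properties.*

*(a) If $\mathcal L(\rho_n)\le ck$ for all large $n$, then $\rho_n+\epsilon$ is attainable.*

*(b) If $\rho_n$ is attainable, then $\mathcal L(\rho_n+\epsilon)\le Ck$ for all large $n$.*

Part (a) does not need (A3). Taking $\nu$ concentrated at $w\equiv1$ shows that $A+\epsilon$ is always attainable. By (3) and part (b), every attainable $\rho_n$ is eventually at least $H-\epsilon$.

Let $\mathcal E_n(\delta)$ be the logarithm of the $\delta$-covering number, in $L^2$, of the normalized oracle weights $\{H(\phi)/\phi:\phi\in\Phi_n\}$.

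**Corollary 3.2:** *Assume (A1)–(A3). For $H+\epsilon$ to be attainable for every $\epsilon>0$, it is sufficient that $\mathcal E_n(\delta)=o(k)$ for every $\delta>0$, and necessary that $\mathcal E_n(\delta)=O(k)$ for every $\delta>0$.*

**Remark 3.1:** When $\kappa=\infty$, the dispersion cannot be estimated uniformly. As in [21], a remote atom of tiny probability raises the variance without being seen in the sample. Errors distributed as $N(0,1/K)$ are thus a total variation limit of admissible laws for *every* $\phi\in\mathcal F$. Part (a) shows that consistent estimation of the dispersion is unnecessary for attaining the oracle risk.

For parametric dispersion models we can go beyond the condition $o(p)$. We also allow nonlinear links and dependence between $\mathbf x$ and $\mathbf z$. Write $m=g^{-1}$ and $\omega=(m')^2/(V\circ m)$.

- **(B1)** The functions $m'$, $V\circ m$ and $h^{-1}$ are $K$-Lipschitz maps from $\mathbb R$ to $[1/K,K]$.
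- **(B2)** The vector $\mathbf x$ is $K$-sub-Gaussian, $E\mathbf x\mathbf x^{\mathrm T}=I$, and $\sup_{\|\Gamma\|\le1}\operatorname{Var}(\mathbf x^{\mathrm T}\Gamma\mathbf x)=o(p^2)$. Also $p\to\infty$ and $p/n\to0$.
- **(B3)** The set $\mathcal B$ is compact. For all $\beta,\gamma\in\mathcal B$ and unit vectors $v$,
$$
\|\phi_\gamma-\phi_\beta\|^2\ge\|\gamma-\beta\|^2/K,\qquad E\big[\{\mathbf z^{\mathrm T}(\gamma-\beta)\}^2\{1+(\mathbf x^{\mathrm T}v)^2\}\big]\le K\|\gamma-\beta\|^2 .
$$
- **(B4)** One of the following holds.
  - $E\|\mathbf z\|^2\le Kq$ and $\operatorname{Var}\|\mathbf z\|^2\le Kq$. Put $d=q$.
  - $\|\mathbf z\|_\infty\le K$, and each vector in $\mathcal B$ has at most $t$ non-zero entries. Put $d=t\log(2q)$.

Logarithmic links satisfy (B1) when the linear predictors stay in a known bounded interval, since the links can be modified outside it.

**Theorem 3.3:** *Assume (1) and (B1)–(B4), with no kurtosis bound, and put $H=1/E\{\omega(\mathbf x^{\mathrm T}\theta)/\phi_\beta(\mathbf z)\}$. There is $\alpha>0$, depending only on $K$, such that if $d\le\alpha^2p$, then Algorithm 2 below satisfies*
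$$
\sup\Pr\{n\|\widehat\theta-\theta\|^2>(H+\epsilon)p\}\to0\qquad\text{for every }\epsilon>0 .
$$
*The supremum runs over $\theta\in\mathbb R^p$, $\beta\in\mathcal B$ and all conditional laws obeying (1).*

The constant $\alpha$ does not depend on $\epsilon$. Up to a factor $1+o(1)$, $pH/n$ is the trace of the inverse quasi-likelihood information when $\beta$ is known; see (A.10).

## 4. Implementation

### 4.1. Algorithms

**Algorithm 1** (Theorem 3.1). Split the sample into parts of sizes $n_0=\lfloor\alpha n\rfloor$, $n_0$ and $n_1=n-2n_0$. Put $\lambda=\alpha\ell/n$.

*Step 1.* On the first part, compute $\tilde\theta$ by least squares in the dense case and by the Lasso in the sparse case. Put $r=y-\mathbf x^{\mathrm T}\tilde\theta$.

*Step 2.* On the second part, choose $w$ from a list to minimize $\widehat S(w)=\overline{w^2\psi(r)^2}/\overline w^{\,2}$, where bars denote sample means.

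*Step 3.* On the third part, compute $\check\theta=\tilde\theta+\overline{w\mathbf x\psi(r)}/\overline w$. In the dense case, return $\check\theta$. In the sparse case, soft-threshold $\check\theta$ at
$$
\tau=\{2(\widehat S+3\alpha)\log(p/s)/n_1\}^{1/2},
$$
where $\widehat S=\widehat S(w)$ is recomputed on the third part.

**Algorithm 2** (Theorem 3.3). Discard at most five observations so that $6$ divides $n$. Form three equal folds, indexed modulo 3, and put $\lambda=\alpha p/n$. For each $j$, proceed as follows.

*Step 1.* On one half of fold $j+1$, solve $\sum\mathbf x_i\{y_i-m(\mathbf x_i^{\mathrm T}\tilde\theta)\}=0$. Put
$$
r=\frac{y-m(\mathbf x^{\mathrm T}\tilde\theta)}{m'(\mathbf x^{\mathrm T}\tilde\theta)},\qquad w_\gamma=\frac{\omega(\mathbf x^{\mathrm T}\tilde\theta)}{\phi_\gamma(\mathbf z)} .
$$

*Step 2.* On the other half, choose $\widehat\gamma\in\mathcal B$ to minimize $\widehat J(\gamma)=\overline{w_\gamma^2\psi(r)^2-2w_\gamma}$. Put $w=w_{\widehat\gamma}$.

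*Step 3.* On fold $j$, compute $\widehat\theta_j=\tilde\theta+\big(\overline{w\mathbf x\mathbf x^{\mathrm T}}\big)^{-1}\,\overline{w\mathbf x\psi(r)}$.

Return the average of the three estimates. Cross-fitting is standard [22]. The cyclic arrangement is used here to make the three noise terms asymptotically orthogonal.

### 4.2. Choosing the tuning parameters

In Algorithm 1, $\alpha$ is a small multiple of $\epsilon^2$. The Lasso minimizes $\frac12\overline{(y-\mathbf x^{\mathrm T}\theta)^2}+\varpi\|\theta\|_1$, with $\varpi=\{\log^2p/(ns)\}^{1/4}$. In Algorithm 2, $\alpha$ is a sufficiently small constant depending on $K$. Neither algorithm estimates a fourth moment.

### 4.3. Choice of weights

The list in Algorithm 1 consists of independent draws from the measure $\nu$ in (6). For oracle efficiency, one can instead list the functions $1/\phi$ over a net of $\Phi_n$. We do not claim that Step 2 of either algorithm runs in polynomial time.

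## 5. Applications

### 5.1. Three dispersion models

Fix $R>0$. In models (ii) and (iii), $h^{-1}:\mathbb R\to[1/K,K]$ is a fixed function with a bounded, continuous and positive derivative.

**(i) A factor.** The vector $\mathbf z$ is uniform on the $q$ coordinate vectors multiplied by $\sqrt q$. Take $h=\log$, $\mathcal B=\{\beta:\sqrt q\|\beta\|_\infty\le R\}$ and $d=q$.

**(ii) Continuous covariates.** The vector $\mathbf z$ consists of an intercept and $q-1$ independent standard normal variables. Take $\mathcal B=\{\|\beta\|\le R\}$ and $d=q$.

**(iii) Sparse two-level effects.** The vector $\mathbf z$ consists of an intercept and $q-1$ independent random signs. Let $\mathcal B$ consist of the $t$-sparse vectors of norm at most $R$, where $2\le t\le\sqrt q$, and take $d=t\log(2q)$.

For $\beta\in\mathcal B$, let $\beta^*$ be a uniformly random rearrangement of $\beta$. This means a permutation of the levels in (i), a rotation of the slopes in (ii), and a permutation of the slopes in (iii). Rearrangement preserves both $A$ and $H$.

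**Corollary 5.1:** *Assume (A1)–(A3) and one of the models (i)–(iii). Constants may depend on $K$, $R$ and $h$.*

*(a) If $d=o(\ell+n/\kappa)$, then $H+\epsilon$ is attainable for every $\epsilon>0$.*

*(b) In the dense case the same holds whenever $d\le c_*p$, for a constant $c_*>0$.*

*(c) For every $\epsilon>0$ there are $c,C>0$ such that, if $d\ge C(\ell+n/\kappa)$ and $\rho_n$ is attainable, then for all large $n$*
$$
\Pr\{\rho_n(\phi_{\beta^*})\le A(\phi_\beta)-\epsilon\}\le e^{-cd}.
$$
*This holds for every $\beta\in\mathcal B$ in (i) and (ii). In (iii) it holds for every $\beta\in\mathcal B$ with $t-1$ non-zero slopes of equal magnitude.*

As an illustration, take $\kappa=\infty$ and a factor with dispersion $1/4$ on an unknown half of its levels and $4$ on the others. Then $A/H\approx4.5$. If $p=n^{0.1}$ and $q=n^{0.15}$, the growth condition of [3] holds and each level has about $n^{0.85}$ observations. Nevertheless, no estimator improves on the unweighted constant $A$ uniformly. If $p=n^{0.99}$ and $q\le c_*p$, that growth condition fails, yet the whole factor $4.5$ is gained.

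### 5.2. Variable selection

The sparse case of (A2) allows $p$ to grow exponentially in a power of $n$. In models (i)–(iii) with $\kappa=\infty$, the best uniform guarantee is $2Hs\log(p/s)/n$ when $d\ll s\log(p/s)$. Over the rearrangements in Corollary 5.1(c), it is $2As\log(p/s)/n$ when $d\gg s\log(p/s)$.

Suppose next that a selector, such as the adaptive Lasso, finds the $s$ active mean variables with probability tending to one. Refitting by Algorithm 2 then gives the oracle bound $Hs/n$ whenever $d\le c_*s$. If $d/s\to\infty$ and $\kappa=\infty$, the bound $As/n$ cannot be improved uniformly, even when the active variables are known.

## 6. Discussion

Under the two moment conditions that define a DGLM, the size of a useful dispersion model is set by the size of the mean model. A kurtosis bound $\kappa$ adds $n/\kappa$ to this allowance. The least favourable errors are compound Poisson and vary with $n$, so there is no conflict with the fixed-law results of [4,5].

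Our lower bounds assume a linear mean, independence of $\mathbf x$ and $\mathbf z$, and $\kappa\to\infty$. All results require bounded dispersion and a diverging number of mean parameters. Robustness here means uniformity over error laws, and does not cover adversarial contamination or leverage outliers. The critical value of $q/p$, the exact risk between the two regimes, and efficient computation remain open.

## References

[1] Smyth GK. Generalized linear models with varying dispersion. J R Stat Soc Ser B. 1989;51:47–60.

[2] Xu D, Zhang Z, Wu L. Variable selection in high-dimensional double generalized linear models. Stat Pap. 2014;55:327–347.

[3] Nguelifack BM, Kemajou-Brown E. Robust rank-based variable selection in double generalized linear models with diverging number of parameters under adaptive Lasso. J Stat Comput Simul. 2019. doi:10.1080/00949655.2019.1607346.

[4] Carroll RJ. Adapting for heteroscedasticity in linear models. Ann Stat. 1982;10:1224–1233.

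[5] Robinson PM. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica. 1987;55:875–891.

[6] Carroll RJ, Wu CFJ, Ruppert D. The effect of estimating weights in weighted least squares. J Am Stat Assoc. 1988;83:1045–1054.

[7] Sharpnack J, Kolar M. Mean and variance estimation in high-dimensional heteroscedastic models with non-convex penalties. 2014. arXiv:1410.7874.

[8] Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat Med. 1997;16:285–319.

[9] Cragg JG. Quasi-Aitken estimation for heteroskedasticity of unknown form. J Econom. 1992;54:179–201.

[10] Chaudhuri S, Renault E. Efficient estimation of regression models with user-specified parametric model for heteroskedasticity. Warwick Economics Research Paper 1473; 2023.

[11] Young EH, Shah RD. Sandwich regression for accurate and robust estimation in generalized linear multilevel and longitudinal models. 2024. arXiv:2412.06119.

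[12] Catoni O. Challenging the empirical mean and empirical variance: a deviation study. Ann Inst Henri Poincaré Probab Stat. 2012;48:1148–1185.

[13] Lee JCH, Valiant P. Optimal sub-Gaussian mean estimation in very high dimensions. In: Innovations in Theoretical Computer Science; 2022.

[14] Gupta S, Hopkins SB, Price E. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. 2024. arXiv:2311.13010.

[15] Sun Q, Zhou WX, Fan J. Adaptive Huber regression. J Am Stat Assoc. 2020;115:254–265.

[16] Li Y, Neykov M. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. 2026. arXiv:2611.17744.

[17] Tajdini A, Lee JCH, Scarlett J, Jamieson K. Optimal linear regression without a variance. 2026. arXiv:2611.27983.

[18] Compton S, Schramm T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. 2026. arXiv:2608.18402.

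[19] Donoho DL, Johnstone IM, Hoch JC, Stern AS. Maximum entropy and the nearly black object. J R Stat Soc Ser B. 1992;54:41–81.

[20] Su W, Candès E. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann Stat. 2016;44:1038–1068.

[21] Bahadur RR, Savage LJ. The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Stat. 1956;27:1115–1122.

[22] Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. 2018. arXiv:1801.09138.

[23] Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford: Oxford University Press; 2013.

[24] Vershynin R. High-dimensional probability. Cambridge: Cambridge University Press; 2018.

[25] Frieze A, Kannan R. Quick approximation to matrices and applications. Combinatorica. 1999;19:175–220.

[26] Rudelson M, Zhou S. Reconstruction from anisotropic random measurements. IEEE Trans Inf Theory. 2013;59:3434–3447.

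[27] Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. Ann Stat. 2009;37:1705–1732.

[28] Ingster YI, Suslina IA. Nonparametric goodness-of-fit testing under Gaussian models. New York: Springer; 2003.

## Appendix. Preliminaries

Constants $c,C$ depend only on $K$ unless stated otherwise. Terms $o(1)$ refer to $n\to\infty$ with $\alpha$ fixed. We prove uniform upper bounds by arguing along an arbitrary sequence of admissible laws. The standard concentration, symmetrization and contraction inequalities that we use are in [23,24].

**Lemma A.1:** *Let $\bar\xi$ be the mean of $n'$ independent copies of a centred vector $\xi\in\mathbb R^p$ with $\|\operatorname{Cov}\xi\|\le C$ and $E\|\xi\|^4\le Cp^2/\lambda$. If $p\to\infty$ and $n'\lambda\to\infty$, then $n'\|\bar\xi\|^2=E\|\xi\|^2+o_P(p)$.*

**Proof.** The left side has mean $E\|\xi\|^2$. Its variance is at most $E\|\xi\|^4/n'+2\operatorname{tr}\{(\operatorname{Cov}\xi)^2\}=o(p^2)$. ∎

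The next lemma is an exponential form of the classical Gaussian lower bounds [19,20].

**Lemma A.2:** *Assume (A2). Let $\epsilon\in(0,1/2)$ and $\bar H\in[1/K,K]$. There are $T>0$ and $c_0\in(0,1]$, depending only on $\epsilon$ and $K$, and a prior on admissible $\theta$ with $n\|\theta\|^2\le T\ell$, such that the following holds for large $n$.*

*Suppose that we observe a matrix $X$ and other data, jointly independent of $\theta$, together with $X\theta$ plus independent standard Gaussian noise. Let $X_\theta$ consist of the columns of $X$ in the support of $\theta$. Then every estimator satisfies*
$$
\Pr\big\{n\|\widehat\theta-\theta\|^2\le(1-\epsilon)^5\bar H\ell,\ \ \|X_\theta\|^2\le(1+\epsilon/2)n/\bar H\big\}\le e^{-c_0\ell}.
$$

**Proof.** Let $F$ be the second event in the display.

*Dense case.* Start with the prior $N(0,2\bar H(\epsilon n)^{-1}I)$. On $F$, the posterior is Gaussian with precision at most $(1+\epsilon)nI/\bar H$. By Anderson's inequality, the probability is at most $\Pr\{\chi^2_p\le(1-\epsilon)p\}$, which is exponentially small. Conditioning the prior on $n\|\theta\|^2\le4\bar Hp/\epsilon$ at most doubles it.

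*Sparse case.* Take $s$ disjoint blocks of $\bar p=\lfloor p/s\rfloor$ coordinates. In each block, independently, set one uniformly chosen coordinate equal to $a>0$, where $na^2=2(1-\epsilon)\bar H\log\bar p$. For large $n$, the first event implies $\|\widehat\theta-\theta\|^2\le(1-\epsilon)^3sa^2$. The set $U=\{j:\widehat\theta_j>\epsilon a\}$ then has at most $2s/\epsilon^2$ elements and contains at least $s_0=\lceil\epsilon s\rceil$ active coordinates.

For a set $J$ of $s_0$ blocks, let $\theta_J$ be the part of $\theta$ in these blocks. Let $E_J$ be the event that $|U|\le2s/\epsilon^2$ and $U$ contains the support of $\theta_J$. Let $\Pr_J$ be the law obtained by removing $X\theta_J$ from the mean of the observation. Under $\Pr_J$, $\theta_J$ is independent of the data, so the arithmetic–geometric mean inequality gives
$$
\Pr\nolimits_J(E_J)\le\{2/(\epsilon^3\bar p)\}^{s_0}.
$$
On $F$ we have $\|X\theta_J\|^2\le2(1-\epsilon/2)s_0\log\bar p$. Put $\iota=\epsilon/4$. Given $X$ and $\theta$, the likelihood ratio $d\Pr/d\Pr_J$ has $(1+\iota)$th moment $\exp\{\iota(1+\iota)\|X\theta_J\|^2/2\}$. Hölder's inequality gives
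$$
\Pr(E_J\cap F)\le\bar p^{\,\iota(1-\epsilon/2)s_0}\Pr\nolimits_J(E_J)^{\iota/(1+\iota)}\le(2/\epsilon^3)^{s}\,\bar p^{-\epsilon^2s_0/16}.
$$
Sum over the at most $2^s$ sets $J$, and use $\bar p\to\infty$. ∎

The last lemma uses a decrement argument of the kind familiar from weak regularity lemmas [25].

**Lemma A.3:** *Let $\pi$ be a finitely supported probability on $\mathcal F$, and let $B,\eta>0$. There are $\bar\phi\in\mathcal F$ and a set $\Psi_0$ with $\pi(\Psi_0)\ge e^{-BK^2/\eta^2}$ such that $\pi_0=\pi(\cdot\mid\Psi_0)$ satisfies*
$$
\pi_0\{\phi:\langle\phi-\bar\phi,f\rangle>\eta\|f\|\}\le e^{-B}\qquad\text{for every }f\in L^2.\tag{A.1}
$$

**Proof.** Start with the whole support and $\bar\phi\equiv1$. All squared distances to $\bar\phi$ are then at most $K^2$. If (A.1) fails for a unit vector $f$, restrict $\pi_0$ to the set in (A.1). On that set,
$$
\|\phi-\bar\phi-\eta f\|^2\le\|\phi-\bar\phi\|^2-\eta^2 .
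$$
Replace $\bar\phi$ by $\bar\phi+\eta f$ clipped to $[1/K,K]$; clipping does not increase these distances. Each step retains a fraction at least $e^{-B}$ of the mass, and there are at most $K^2/\eta^2$ steps. ∎

### Proof of Theorem 3.1(a)

Take $\alpha$ small and $c=\alpha^4$. Choose $\nu$ satisfying (6) with $b=2\alpha^4k$, and draw a list of $\lceil e^{2b}\rceil$ weights from it. Except with probability $\exp(-e^b)\to0$, the list contains some $w_*$ with $S(w_*,\phi)\le\rho_n(\phi)$. Condition on such a list.

*Step 1: the pilot.* Put $e=y-\mathbf x^{\mathrm T}\theta$ and $\delta=\theta-\tilde\theta$. In the dense case, $\|\delta\|=O_P(\sqrt{p/n})$. In the sparse case, symmetrization gives
$$
E\|\overline{\mathbf xe}\|_\infty\le C(\log p\cdot E\|\mathbf x\|_\infty^2/n_0)^{1/2}\le C\log p/\sqrt{n_0}=o(\varpi).
$$
Isotropic sub-Gaussian designs satisfy the restricted eigenvalue condition with probability tending to one when $s\log p=o(n)$ [26]. Under that condition and $\|\overline{\mathbf xe}\|_\infty\le\varpi/2$, the Lasso has $\|\delta\|\le C\sqrt s\,\varpi\to0$ [27]. We may therefore condition on a pilot with $\|\delta\|=o(1)$. Note that $E(r^2\mid\mathbf x,\mathbf z)=\phi+(\mathbf x^{\mathrm T}\delta)^2$.

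*Step 2: the weights.* Let $S_\psi(w)=E\{w^2\psi(r)^2\}/(Ew)^2$, so that $S_\psi(w)\le S(w,\phi)+o(1)$. By (2) and (4),
$$
E\psi(r)^4/n_0\le C\min(\kappa,1/\lambda)/n_0\le C/(\alpha^2k).
$$
The mean of $n_0$ copies of a variable $W\ge0$ falls below $EW-u$ with probability at most $\exp\{-n_0u^2/(2EW^2)\}$. Apply this to $W=w^2\psi(r)^2$, and apply Hoeffding's inequality to $w$, with $u$ a large constant multiple of $\alpha$. Each failure probability is at most $2e^{-3b}$.

With probability tending to one, therefore, $S_\psi(w)\le\widehat S(w)+C\alpha$ throughout the list. Chebyshev's inequality gives $\widehat S(w_*)=S_\psi(w_*)+o_P(1)$. Hence the selected weight satisfies
$$
S:=S_\psi(w)\le\rho_n(\phi)+C\alpha\tag{A.2}
$$
with probability tending to one. Also $S\le C$. Condition on $w$.

*Step 3: the scoring step.* Write $w\{\mathbf x\psi(r)-\delta\}/Ew=\mathbf b+\xi$, with $\mathbf b$ constant and $\xi$ centred. Then
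$$
\check\theta-\theta=(Ew/\overline w)(\mathbf b+\bar\xi),\qquad Ew/\overline w=1+o_P(1).
$$
Independence of $\mathbf x$ and $\mathbf z$ gives $E(w\mathbf xr)=(Ew)\delta$. Thus $\mathbf b=E[w\mathbf x\{\psi(r)-r\}]/Ew$, and (5) yields $\|\mathbf b\|^2\le C\lambda=C\alpha\ell/n$.

Let $f(\mathbf x)=E\{w^2\psi(r)^2\mid\mathbf x\}/(Ew)^2$ and $a_j=E\{f(\mathbf x)(x_j^2-1)\}$. Then $\operatorname{Var}\xi_j\le S+a_j+o(1)$, uniformly in $j$. The variables $x_j^2-1$ are orthogonal with bounded norms, and $Ef^2\le C$. Bessel's inequality gives $\sum_ja_j^2\le C$.

In the dense case, it follows that $E\|\xi\|^2\le p\{S+o(1)\}$. The bounds $\psi(r)^2\le r^2$ and $\psi(r)^4\le r^2/\lambda$ verify the hypotheses of Lemma A.1. Therefore
$$
n\|\widehat\theta-\theta\|^2/\ell\le S+C\sqrt\alpha+o_P(1).\tag{A.3}
$$

In the sparse case, put $L=\log(p/s)$ and $\tau_0^2=2(S+2\alpha)L/n_1$. We have $\widehat S=S+o_P(1)$. Soft thresholding is 1-Lipschitz and moves each coordinate by at most $\tau$. With probability tending to one,
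$$
\|\widehat\theta-\theta\|\le\sqrt s\,\tau+2\|\mathbf b\|+2\Big(\sum_{\theta_j\ne0}\bar\xi_j^2\Big)^{1/2}+2\Big\{\sum_j(|\bar\xi_j|-\tau_0)_+^2\Big\}^{1/2}.
$$
The first sum has mean $O(s/n)=o(\ell/n)$. At most $C/\alpha^2$ indices have $a_j>\alpha/2$, and they contribute $O_P(1/n)$ to the second sum.

For every other index, $\operatorname{Var}\xi_j\le S+\alpha$, and $E|\xi_j|^i\le C^ii!\,\lambda^{-(i-2)/2}$ for $i\ge2$. Bernstein's inequality gives
$$
\Pr(|\bar\xi_j|>u)\le2\exp\Big\{-\frac{n_1u^2}{2(S+\alpha+C_\alpha u/\sqrt\lambda)}\Big\},
$$
where $C_\alpha$ may depend on $\alpha$. Since $\tau_0^2/\lambda=O(1/s)\to0$, this is at most $2e^{-Lu/\tau_0}$ for all $u\ge\tau_0$. After integration, these indices contribute at most $4pe^{-L}\tau_0^2/L^2=o(\ell/n)$ in expectation.

Finally, $s\tau^2=\{S+3\alpha+o_P(1)\}\ell/n_1$, so (A.3) holds again. Combine (A.2) with (A.3), and take $\alpha$ small. ∎

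### Proof of Theorem 3.1(b)

Fix $\epsilon\in(0,1/2)$, and take $T,c_0$ from Lemma A.2. In Steps 1–5, constants may depend on $\epsilon$ but not on the small number $\alpha$. Put
$$
k'=k/\alpha^2,\qquad M^2=n/k',\qquad\vartheta=\alpha k'/\ell,\qquad\eta=\alpha^2,\qquad B=C_1k',
$$
where $C_1\ge1$ is chosen in Step 3. Then $\vartheta\ge1$, $\ell\le\alpha^2k'$ and $M\to\infty$.

Let $\pi_0$ be a finitely supported law on $\Phi_n$ that satisfies (A.1) for some $\bar\phi\in\mathcal F$, and put $\bar H=H(\bar\phi)$. We construct a mixture $P$ of admissible laws, with $\phi\sim\pi_0$, such that every estimator satisfies
$$
P(\mathcal A)\le\tfrac12,\qquad\mathcal A=\{n\|\widehat\theta-\theta\|^2\le(1-\epsilon)^5\bar H\ell\}.\tag{A.4}
$$
This will hold for all large $n$, uniformly in $\pi_0$ and $\bar\phi$.

*Step 1: three experiments.* Draw $\theta$ from the prior of Lemma A.2 and, independently, $\phi$ from $\pi_0$. For each observation, put $u=M\mathbf x^{\mathrm T}\theta$ and $v=u/\phi(\mathbf z)$. Generate a count $N$ and $N$ independent Gaussian marks as follows.

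| Law | Poisson mean of $N$ | First mark | Later marks |
|---|---|---|---|
| $P$ | $\phi(1+v^2)/M^2$ | $\mathcal N\big(\frac v{1+v^2},\frac1{(1+v^2)^2}\big)$ | as the first |
| $P'$ | $\phi/M^2$ | $\mathcal N(u/\phi,1)$ | $\mathcal N(0,1)$ |
| $Q$ | $\phi/M^2$ | $\mathcal N(u/\bar\phi,1)$ | $\mathcal N(0,1)$ |

Let $y$ be $M$ times the sum of the marks. Under $P$, given $\theta$, $\phi$ and the covariates, $y$ is compound Poisson. It has mean $\mathbf x^{\mathrm T}\theta$, variance $\phi(\mathbf z)$ and fourth cumulant at most $3M^2\phi$. Its kurtosis is at most $3+3KM^2\le3+3K\alpha^2\kappa\le\kappa$ for small $\alpha$ and large $n$. Thus (1) and (2) hold exactly.

We reveal all counts and marks to the statistician, and regard $P,P',Q$ as joint laws of $\theta$ and the data. Given $\theta$, the variable $u$ is sub-Gaussian with $Eu^2\le T\ell/k'$. In particular, $\vartheta Eu^2\le\alpha T$.

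*Step 2: comparison of $P$ and $P'$.* Condition on $\theta$, $\phi$ and the covariates of one observation. The Kullback–Leibler divergence between the counts is
$$
\phi M^{-2}\{(1+v^2)\log(1+v^2)-v^2\}\le CM^{-2}v^4 .
$$
The divergence between the first marks is
$$
\frac12\Big\{\frac1{(1+v^2)^2}-1+2\log(1+v^2)+\frac{v^6}{(1+v^2)^2}\Big\}\le\frac{Cv^4}{1+v^2},
$$
and a first mark is present with probability at most $C(1+v^2)/M^2$. Each later mark contributes at most $Cv^2$, and $E(N-1)_+\le C(1+v^2)^2/M^4$. Summing over observations, for large $n$,
$$
\mathrm{KL}(P\|P')\le Ck'\,E\{u^4+M^{-2}(u^2+u^6)\}\le C\alpha^2\ell.\tag{A.5}
$$

*Step 3: comparison of $P'$ and $Q$.* We use a conditional version of the second moment method [28]. Let $\mathcal D$ denote the covariates and counts. The pair $(\theta,\mathcal D)$ has the same law under $P'$ and $Q$.

Let $P^\circ$ be the law of $(\theta,\mathcal D)$ when the counts have mean $\bar\phi/M^2$. Let $\Lambda_\phi$ be the likelihood ratio, relative to $P^\circ$, of counts with mean $\phi/M^2$, and put $Z=\sum_\phi\pi_0(\phi)\Lambda_\phi$. Then $(\theta,\mathcal D)$ has $P'$-law $Z\,dP^\circ$, and the posterior of $\phi$ is $\pi_0(\phi)\Lambda_\phi/Z$. In particular, $P'(Z<e^{-\ell})\le e^{-\ell}$.

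Write $E_{\rm post}$ for expectation over two independent posterior draws $\phi,\phi'$. Gaussian integration gives
$$
E_Q\{(dP'/dQ)^2\mid\theta,\mathcal D\}=E_{\rm post}e^{Y},\qquad Y=\sum_{i:N_i\ge1}u_i^2\chi(\mathbf z_i),
$$
where $\chi=(1/\phi-1/\bar\phi)(1/\phi'-1/\bar\phi)$.

Put $\zeta=(\phi-\bar\phi)(\phi'-\bar\phi)$. For fixed $\theta,\phi,\phi'$, summation over the Poisson counts gives $E^\circ(\Lambda_\phi\Lambda_{\phi'}e^{\vartheta Y}\mid\theta)=I^n$, where
$$
I=E\Big[e^{\zeta/(\bar\phi M^2)}\Big\{1+\big(1-e^{-\phi\phi'/(\bar\phi M^2)}\big)\big(e^{\vartheta u^2\chi}-1\big)\Big\}\Big].
$$
For small $\alpha$, sub-Gaussianity gives $E(\vartheta^2u^4e^{C\vartheta u^2})\le C\alpha^2$. Also $\phi\phi'\chi/\bar\phi=\zeta/\bar\phi^3$. Expanding the exponentials and using the independence of $\mathbf x$ and $\mathbf z$,
$$
I\le1+M^{-2}\big\{E(\zeta/\bar\phi)+\vartheta Eu^2\,E(\zeta/\bar\phi^3)+C\alpha^2\big\}+CM^{-4}.
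$$
Thus $I^n\le e^{Ck'}$ for all pairs, and we take $C_1$ at least this constant $C$.

Apply (A.1) with $f=(\phi'-\bar\phi)/\bar\phi^j$ for $j=1,3$. It shows that $I^n\le e^{C\alpha^2k'}$ outside a set of pairs of $\pi_0\otimes\pi_0$-probability $2e^{-B}$. Consequently,
$$
E_{P'}\big[1\{Z\ge e^{-\ell}\}E_{\rm post}e^{\vartheta Y}\big]\le e^\ell\,E_{\theta,\ \phi,\phi'\sim\pi_0}(I^n)\le e^{C\alpha^2k'}.
$$
By Markov's inequality, and after enlarging $C$, we have $E_{\rm post}e^{\vartheta Y}\le e^{C\alpha^2k'}$ outside an event of $P'$-probability $2e^{-\ell}$. There, Jensen's inequality gives $E_{\rm post}e^Y\le e^{C\alpha^2k'/\vartheta}=e^{C\alpha\ell}$. By the Cauchy–Schwarz inequality,
$$
P'(\mathcal A)\le2e^{-\ell}+\{e^{C\alpha\ell}Q(\mathcal A)\}^{1/2}.\tag{A.6}
$$

*Step 4: the experiment $Q$.* The first marks form the Gaussian model of Lemma A.2, with
$$
X^{\mathrm T}X=\sum_ia_i\mathbf x_i\mathbf x_i^{\mathrm T},\qquad a_i=M^21\{N_i\ge1\}/\bar\phi(\mathbf z_i)^2 .
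$$
Given $\phi$, the $a_i$ are independent, lie in $[0,K^2M^2]$, and have mean at most $E(\phi/\bar\phi^2)$. By (A.1), this mean is at most $1/\bar H+K^2\eta$, except with probability $e^{-B}$. For small $\alpha$, Bernstein's inequality then gives $\sum a_i\le(1+\epsilon/8)n/\bar H$, except with further probability $e^{-ck'}$.

The $\mathbf x_i$ are independent of the $a_i$ and of $\theta$. On the preceding event, Bernstein's inequality gives, for each unit vector $f$,
$$
\Big|\sum_ia_i\{(\mathbf x_i^{\mathrm T}f)^2-1\}\Big|\le\epsilon n/(8\bar H),
$$
except with probability $2e^{-ck'}$. Apply this on a $1/4$-net, of size at most $9^\ell$, of the unit vectors carried by the support of $\theta$. As $k'\ge\ell/\alpha^2$, we obtain $Q\{\|X_\theta\|^2>(1+\epsilon/2)n/\bar H\}\le3e^{-\ell}$ for small $\alpha$. Lemma A.2 now gives $Q(\mathcal A)\le4e^{-c_0\ell}$.

*Step 5: proof of (A.4).* For small $\alpha$, (A.6) yields $P'(\mathcal A)\le4e^{-c_0\ell/4}$. By (A.5) and the data processing inequality,
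$$
P(\mathcal A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log\{1/P'(\mathcal A)\}}\le\frac{C\alpha^2}{c_0}+o(1).
$$
Fix $\alpha$ so small that this is eventually at most $1/2$, and that $\eta\le\epsilon$.

*Step 6: construction of the list.* Let $\rho_n$ be attained by $\widehat\theta$. Take $n$ so large that (A.4) applies and the failure probability of $\widehat\theta$ is below $1/2$. For a level $a\in\{\epsilon,2\epsilon,\dots\}$ with $a\le K+\epsilon$, let $\Psi$ be a finite $\epsilon$-net of $\{\phi:\rho_n(\phi)\le a\}$ contained in that set. Empty levels are skipped.

Let $\pi$ be any probability on $\Psi$, and apply Lemma A.3. Then (A.4) forces $(1-\epsilon)^5\bar H<a$, so $\bar H\le a+5K\epsilon$. For $w=1/\bar\phi$, property (A.1) gives
$$
S(w,\phi)=\bar H^2E(\phi/\bar\phi^2)\le\bar H+K^4\eta
$$
with $\pi_0$-probability at least $1/2$. Thus for every $\pi$ there is $w\in\mathcal F$ such that
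$$
\pi\{\phi:S(w,\phi)\le a+(5K+K^4)\epsilon\}\ge\tfrac12e^{-BK^2/\eta^2}.
$$

Only finitely many subsets of $\Psi$ can occur on the left, so the minimax theorem for finite games applies. It gives a finitely supported law $\nu_a$ on weights under which the same inequality holds, with at least the same probability, for every $\phi\in\Psi$. Since $S(w,\cdot)$ is $K^4$-Lipschitz, this extends to the whole level set at an extra cost $K^4\epsilon$.

Average the measures $\nu_a$ and the point mass at $w\equiv1$. The latter serves every $\phi$ with $\rho_n(\phi)>K$. We obtain
$$
\mathcal L\big(\rho_n+(1+5K+2K^4)\epsilon\big)\le BK^2/\eta^2+\log\{2(K/\epsilon+2)\}\le Ck .
$$
Rescaling $\epsilon$ completes the proof. ∎

### Proof of Corollary 3.2

Choose $\phi_1,\phi_2,\dots\in\Phi_n$ whose normalized weights form a $2\delta$-net of size at most $e^{\mathcal E_n(\delta)}$. By (3), the uniform law on the functions $1/\phi_j$ shows that $\mathcal L(H+4K\delta^2)\le\mathcal E_n(\delta)$. Theorem 3.1(a) gives sufficiency.

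Conversely, by (3), $S(w,\phi)\le H(\phi)+2\epsilon$ implies $\|w/Ew-H(\phi)/\phi\|\le\sqrt{2K\epsilon}$. If $8K\epsilon<\delta^2$, the members of a $\delta$-separated family therefore have disjoint sets of good weights. Hence $\mathcal E_n(\delta)\le\mathcal L(H+2\epsilon)$, and Theorem 3.1(b) gives necessity. ∎

### Proof of Theorem 3.3

Define
$$
e=\frac{y-\mu}{m'(\mathbf x^{\mathrm T}\theta)},\qquad w^\circ=\frac{\omega(\mathbf x^{\mathrm T}\theta)}{\phi_\beta(\mathbf z)},\qquad D=E\Delta(e).
$$
Then $E(e^2\mid\mathbf x,\mathbf z)=1/w^\circ$, $Ew^\circ=1/H$ and $0\le D\le C$. We prove that
$$
n\|\widehat\theta-\theta\|^2/p\le H-cD+C\sqrt\alpha\,D+o_P(1),\tag{A.7}
$$
which gives the theorem for small $\alpha$. Steps 1–4 concern a single fold.

*Step 1: the pilot.* Put $\delta=\theta-\tilde\theta$. The pilot equation is the gradient equation of a convex function whose Hessian is at least $K^{-1}\overline{\mathbf x\mathbf x^{\mathrm T}}$. Hence, with probability tending to one,
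$$
\|\delta\|\le C\|\overline{\mathbf x(y-\mu)}\|=O_P(\sqrt{p/n}).
$$
Condition on a pilot with $\|\delta\|\le(p/n)^{1/3}$. By (B1), all weights lie in $[c,C]$, and
$$
|r-e|\le C|\mathbf x^{\mathrm T}\delta|(1+|e|),\qquad|r|\le C(|e|+|\mathbf x^{\mathrm T}\delta|),
$$
$$
|E(r\mid\mathbf x,\mathbf z)-\mathbf x^{\mathrm T}\delta|\le C(\mathbf x^{\mathrm T}\delta)^2,\qquad|w_\gamma-w^\circ|\le C\{|\mathbf z^{\mathrm T}(\gamma-\beta)|+|\mathbf x^{\mathrm T}\delta|\}.
$$
In particular, $E|\psi(r)^2-\psi(e)^2|=o(1)$ and $E\Delta(r)=D+o(1)$.

*Step 2: the weights.* Uniformly in $\gamma$, the expectation of $\widehat J(\gamma)$ is
$$
J(\gamma)=-1/H+E\{(w_\gamma-w^\circ)^2/w^\circ\}-E\{w_\gamma^2\Delta(e)\}+o(1).
$$
Together with (B3), this gives
$$
J(\beta)\le-1/H-cD+o(1),\qquad J(\gamma)-J(\beta)\ge c\|\gamma-\beta\|^2-CD-o(1).\tag{A.8}
$$

Let $W(\varrho)$ be the supremum of $|(\widehat J-J)(\gamma)-(\widehat J-J)(\beta)|$ over $\gamma\in\mathcal B$ with $\|\gamma-\beta\|\le\varrho$. As a function of $\mathbf z^{\mathrm T}\gamma$, each summand of $\widehat J$ is Lipschitz with constant $F=C\{1+\psi(r)^2\}$. By symmetrization and contraction, $EW(\varrho)$ is at most
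$$
C\varrho\{E(F^2\|\mathbf z\|^2)/n\}^{1/2}\qquad\text{or}\qquad C\varrho\{t\log(2q)\,EF^2/n\}^{1/2},
$$
in the first and second case of (B4) respectively. In the second case we used $\|\gamma-\beta\|_1\le\sqrt{2t}\,\varrho$.

By (4), $F^2\le C\{1+\Delta(r)/\lambda\}$. The conditional expectation of $\Delta(r)$ given the covariates is bounded in $L^2$, so in the first case
$$
E\{\Delta(r)\|\mathbf z\|^2\}\le Kq\,E\Delta(r)+C\sqrt q .
$$
Since $n\lambda=\alpha p$ and $d\le\alpha^2p$, both cases give $EW(\varrho)\le C\varrho\sqrt{\alpha D}+o(1)$.

The Efron–Stein inequality gives $\operatorname{Var}W(\varrho)\le C\,EF^2/n\to0$. By (B1) and (B3), $\mathcal B$ has bounded diameter. Monotonicity of $W$ and a finite grid of radii then give $W(\varrho)\le C\varrho\sqrt{\alpha D}+o_P(1)$, uniformly in $\varrho$.

Now $J(\widehat\gamma)-J(\beta)\le W(\|\widehat\gamma-\beta\|)$. For small $\alpha$, (A.8) therefore yields
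$$
\|\widehat\gamma-\beta\|\le C\sqrt D+o_P(1),\qquad J(\widehat\gamma)\le-1/H-cD+o_P(1).
$$
Condition on $w=w_{\widehat\gamma}$, and put $S=E\{w^2\psi(r)^2\}/(Ew)^2$. Since $-SJ(\widehat\gamma)=2SEw-(SEw)^2\le1$, we get
$$
S\le H-cD+o_P(1).\tag{A.9}
$$

*Step 3: the noise.* Let $G=E(w\mathbf x\mathbf x^{\mathrm T})$, whose eigenvalues lie in $[c,C]$. Write $G^{-1}w\mathbf x\{\psi(r)-\mathbf x^{\mathrm T}\delta\}=\mathbf b+\xi$, with $\mathbf b$ constant and $\xi$ centred.

By (B2), $E(f\,\mathbf x^{\mathrm T}\Gamma\mathbf x)=Ef\operatorname{tr}\Gamma+o(p)$ whenever $Ef^2$ and $\|\Gamma\|$ are bounded. Taking $f=w$ with $\Gamma=G^{-1}$ and then $\Gamma=G^{-2}$ gives
$$
\operatorname{tr}G^{-1}=p/Ew+o(p),\qquad\operatorname{tr}G^{-2}=p/(Ew)^2+o(p).\tag{A.10}
$$
Taking $f=w^2E[\{\psi(r)-\mathbf x^{\mathrm T}\delta\}^2\mid\mathbf x,\mathbf z]$ and $\Gamma=G^{-2}$ then gives $E\|\xi\|^2\le p\{S+o(1)\}$. As before, Lemma A.1 applies, and with (A.9) it shows that
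$$
(n/3)\|\bar\xi\|^2\le p\{H-cD+o_P(1)\}.\tag{A.11}
$$

*Step 4: the bias.* Let $\psi_0(r)=\psi(r)-r$, so that $|\psi_0'(r)|\le2\sqrt\lambda\,|r|$. The bounds of Step 1 give
$$
\big\|G\mathbf b-E\{w\mathbf x\psi_0(e)\}\big\|\le C(\|\delta\|^2+\sqrt\lambda\|\delta\|)=o(\sqrt{p/n}).
$$
Define the deterministic quantities $G^\circ=E(w^\circ\mathbf x\mathbf x^{\mathrm T})$ and $\mathbf b^\circ=(G^\circ)^{-1}E\{w^\circ\mathbf x\psi_0(e)\}$. Put $\varrho=\|\widehat\gamma-\beta\|+\|\delta\|$. By (5) and (B3),
$$
\|\mathbf b^\circ\|\le C\sqrt{\lambda D},\qquad\|E\{(w-w^\circ)\mathbf x\psi_0(e)\}\|\le C\varrho\sqrt{\lambda D},\qquad\|G-G^\circ\|\le C\varrho .
$$
By Step 2, $\|\mathbf b-\mathbf b^\circ\|\le C\sqrt\lambda\,D+o_P(\sqrt{p/n})$.

The vector $\sqrt w\,\mathbf x$ is sub-Gaussian and $p/n\to0$, so $\|\overline{w\mathbf x\mathbf x^{\mathrm T}}-G\|=o_P(1)$. Restoring the fold index, we conclude that
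$$
\|\widehat\theta_j-\theta-\bar\xi_j-\mathbf b^\circ\|\le C\sqrt\lambda\,D+o_P(\sqrt{p/n}).\tag{A.12}
$$

*Step 5: averaging.* Given folds $j+1$ and $j+2$, the vector $\bar\xi_{j+1}$ is fixed, while $\bar\xi_j$ is centred with covariance of norm at most $C/n$. Hence $\bar\xi_j^{\mathrm T}\bar\xi_{j+1}=O_P(\sqrt p/n)$. All three pairs of folds have this form. Similarly, $\bar\xi_j^{\mathrm T}\mathbf b^\circ=O_P(\sqrt p/n)$.

By (A.11) and $\lambda=\alpha p/n$,
$$
\frac np\Big\|\frac13\sum_j\bar\xi_j+\mathbf b^\circ\Big\|^2\le H-cD+C\alpha D+o_P(1).
$$
The remainder in (A.12) adds at most $C\sqrt\alpha\,D+o_P(1)$ to this bound. This proves (A.7). ∎

### Proof of Corollary 5.1

*(a)* In all three models $E\mathbf z\mathbf z^{\mathrm T}=I$, so the map $\beta\mapsto H(\phi_\beta)/\phi_\beta$ is Lipschitz. Covering a ball, or a union of $t$-dimensional balls, gives $\mathcal E_n(\delta)\le C_\delta d$. Apply Corollary 3.2.

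*(b)* We verify the assumptions of Theorem 3.3, enlarging $K$ if necessary. Independence of the coordinates gives $\operatorname{Var}(\mathbf x^{\mathrm T}\Gamma\mathbf x)\le Cp\|\Gamma\|^2$, and hence (B2). Conditions (B1), (B4) and the second part of (B3) are immediate, as is the first part of (B3) in model (i).

In models (ii) and (iii), $\mathbf z$ is sub-Gaussian. For a large constant $R'$, the event $\{|\mathbf z^{\mathrm T}\beta|\vee|\mathbf z^{\mathrm T}\gamma|\le R'\}$ therefore carries at least half of $E\{\mathbf z^{\mathrm T}(\gamma-\beta)\}^2$. The derivative of $h^{-1}$ is bounded below on $[-R',R']$, which gives the first part of (B3).

*(c)* Let $\phi,\phi'$ be independent copies of $\phi_{\beta^*}$, and write $A=A(\phi_\beta)$. For every $\eta>0$ there is $c'>0$ such that, for large $d$,
$$
\Pr\{\langle\phi-A,\phi'-A\rangle>\eta\}\le e^{-c'd}.\tag{A.13}
$$
We check this in each model.

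- In (i), the inner product is $q^{-1}\sum_ia_ia_{\sigma(i)}$, with bounded centred $a_i$ and a uniform permutation $\sigma$. The bounded differences inequality for permutations applies.
- In (ii), the Hermite expansion bounds the inner product by $K^2$ times the absolute cosine between the two slope vectors. Concentration on the sphere applies.
- In (iii), suppose the two slope vectors share $j$ coordinates. Conditioning on these coordinates and using the Efron–Stein inequality bounds the inner product by $Cj/(t-1)$. Moreover, $\Pr\{j\ge\eta'(t-1)\}\le2^tq^{-\eta'(t-1)/2}$ for every $\eta'>0$.

For $w\in\mathcal F$, let $\Omega_w$ be the event $S(w,\phi)\le A-\epsilon/2$. Since
$$
S(w,\phi)\ge A+\langle\phi-A,w^2\rangle/(Ew)^2,
$$
the conditional mean $f$ of $\phi-A$ given $\Omega_w$ satisfies $\|f\|\ge\epsilon/(2K^4)$ whenever $\Pr(\Omega_w)>0$. On the other hand, (A.13) gives $\|f\|^2\le\eta+K^2e^{-c'd}/\Pr(\Omega_w)^2$. With $\eta=\epsilon^2/(8K^8)$, it follows that $\Pr(\Omega_w)\le C'e^{-c'd/2}$ for every $w$, where $C'$ depends on $\epsilon$.

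By Theorem 3.1(b), some $\nu$ satisfies (6) for $\rho_n+\epsilon/2$ with $b=C''k$. Fubini's theorem gives
$$
e^{-C''k}\Pr\{\rho_n(\phi)\le A-\epsilon\}\le\int\Pr(\Omega_w)\,d\nu(w)\le C'e^{-c'd/2}.
$$
The assertion follows when $d/k$ exceeds a sufficiently large constant. ∎
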